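# Optimal Redundancy of Localized Tight Framelets on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decimation is meant to remove the redundancy of a graph wavelet frame while keeping it tight, localized and frequency selective. We determine how far this is possible when frequency is defined by the graph Laplacian itself. Consider two-channel band-limited tight systems with a fixed, sufficiently narrow transition band, localized within $R$ hops up to a fixed small error in operator norm. Their optimal worst-case redundancy is $1+\Theta(1/R)$. If critical sampling is imposed instead, the optimal out-of-band energy per framelet is $\Theta(1/R)$. The upper bounds hold on every weighted graph, with constants independent of its size, degrees and geometry. The lower bounds hold on graphs of bounded degree built from hyperbolic four-manifolds. For any number of dyadic levels we obtain redundancy $1+O(\log^2R/R)$, where $R$ is the radius at the finest level. This is optimal up to the logarithmic factor.

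**Keywords:** Graphs, Decimated tight framelets, Filter bank, Redundancy, Critical sampling, Graph Laplacian, Determinantal point process, Index theorem

## 1 Introduction

Data on road, sensor and social networks are functions on the vertices of a graph. They are often processed by expansion into elements concentrated both near a vertex and in a band of Laplacian frequencies. On the line, such an expansion needs no redundancy: Meyer's wavelets are band-limited, decay rapidly and form an orthonormal basis. On a graph with $N$ vertices, the standard spectral constructions keep $N$ elements in every band (Hammond et al., 2011; Dong, 2017).

Zheng, Zhou, Wang and Zhuang (2022) lower this redundancy by decimating along a coarse-grained chain. Their tightness proof uses quadrature rules that are exact for products of basis vectors. They obtain such rules by replacing the Laplacian eigenvectors with vectors that are constant on clusters, so that frequency refers to the chain. A basic question remains: *how far can a localized tight framelet system be decimated when frequency refers to the Laplacian itself?*

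We measure a system by its localization radius $R$, its *excess* (the number of framelets minus $N$) and its *leakage* (the total energy of the framelets outside their bands). Our approach has three parts.

1. We draw the low-pass vertices from a determinantal point process defined by two filters whose product is constant. The two channels are then exactly orthogonal, and the expected leakage has a closed form.
2. We prove that orthonormalization preserves localization. We then remove the leakage by adding a number of framelets proportional to it.
3. For the converse, we construct graphs on which the high-frequency projection has a nonzero index around every point. Negative curvature limits the region that one additional framelet can serve to volume $O(R)$.

The contributions are the following.

- **(i)** Every graph has a localized orthonormal two-channel system with leakage $O(N/R)$, and a localized tight system with no leakage and excess $O(N/R)$ (Theorem 5).
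- **(ii)** Both rates are optimal. On suitable graphs of bounded degree, excess plus leakage is at least $cN/R$, even if only the high-pass channel is localized (Theorem 6). The same law holds for compactly supported, nearly tight filter banks (Corollary 7).
- **(iii)** Every graph has band-limited dyadic tight framelets with redundancy $1+O(\log^2R/R)$, uniformly in the number of levels (Theorem 8).

Section 2 reviews related work and Section 3 fixes notation. Section 4 states the main results. Sections 5 and 6 give the two-channel and multi-level constructions, Section 7 proves the lower bound, and Section 8 discusses the results.

## 2 Related Work

**Wavelets and framelets.** Spectral wavelets and undecimated tight frames on graphs were developed by Hammond et al. (2011) and Dong (2017). On manifolds, Wang and Zhuang (2020) decimate with exact quadrature rules, and Wu and Zhuang (2026) obtain nearly tight systems from Marcinkiewicz–Zygmund measures.

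**Sampling.** Tremblay et al. (2017) sample band-limited graph signals with determinantal processes, and Avena et al. (2020) use random forests for multiresolution analysis. The expectation formulas in Lemma 3 are known (Mutný et al., 2020; Dereziński et al., 2020). We also use the stable-rank form, due to Cohen et al. (2016), of the sparsification theorem of Batson et al. (2012).

**Topological obstructions.** It is well known that topology can prevent localized orthonormal bases of a spectral subspace (Hastings and Loring, 2010; Monaco et al., 2018; Ludewig and Thiang, 2022). Real hopping matrices can be topologically nontrivial in dimension four (Price, 2020). For periodic operators, Kuchment (2009) recovers localization by passing to tight frames.

Our lower bound borrows almost flat test bundles from Gromov and Lawson (1983), and a signature argument in the style of Loring and Schulz-Baldes (2020). The summability of visual angles is familiar from Fredholm modules over hyperbolic spaces (Connes, 1994). We combine these ideas to count the additional frame elements that an obstruction forces.

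**Most related works.** Narang and Ortega (2012) construct critically sampled orthogonal filter banks on bipartite graphs. Extensions to general graphs relax some requirement:

- Sakiyama et al. (2019) sample in the spectral domain, using a full eigendecomposition.
- Li et al. (2019) use ideal filters, or polynomial filters without exact reconstruction.
- Pavez et al. (2023) change the inner product, and with it the Fourier basis.
- Zheng et al. (2022) use a chain-based basis.

We keep both the inner product and the Laplacian. We know of no earlier matching bounds on redundancy in terms of localization for general graphs.

## 3 Preliminaries

### 3.1 Graphs and Localized Matrices

Let $\mathcal G=(V,E,w)$ be a finite connected undirected weighted graph, with loops allowed and $N=|V|$. Distance is the number of hops. The operator $\mathcal L$ is the normalized Laplacian, or the combinatorial Laplacian divided by the largest degree. Its eigenvalues $\lambda_\ell$ lie in $[0,2]$.

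We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Functions on an index set are identified with diagonal matrices. The signature $\operatorname{sig}A$ of a Hermitian matrix is the number of positive eigenvalues minus the number of negative ones.

Every row or column index below has a *centre* in $V$, and several indices may share one. A matrix has *propagation* $r$ if its entries vanish whenever the two centres are more than $r$ apart. It is *$(r,\delta)$-localized* if it is within $\delta$, in operator norm, of a matrix of propagation $r$. Propagations add under multiplication, and $\mathcal L$ has propagation $1$.

**Lemma 1.** *Let $\phi:[-a,a]\to\mathbb C$ be continuous and let $\delta>0$. There are $\eta,C>0$, depending only on $\phi,a,\delta$, such that $\phi(A)$ is $(Cr,\delta)$-localized whenever $A$ is Hermitian, $(r,\eta)$-localized and of norm at most $a$.*

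*Proof.* Choose a polynomial $p$ with $|p-\phi|\le\delta/2$. If $\|A-A'\|\le\eta$ and $\eta$ is small, then $\|p(A)-p(A')\|\le\delta/2$. ∎

**Lemma 2.** *Let $A$ be a square matrix and $b$ a real function on its index set.*

*(i) If $|b(x)-b(y)|\le\theta$ whenever $A_{xy}\ne0$, then $\|[b,A]\|\le\theta\|A\|$.*

*(ii) $\|[b,A]\|^2\le4\|A\|\,\|[b,[b,A]]\|$.*

*Proof.* Let $g(t)=e^{itb}Ae^{-itb}$. In (i), the functions $\langle g(t)u,v\rangle$ have exponential type at most $\theta$, so Bernstein's inequality applies. For (ii), Taylor's formula gives $\|g'(0)\|\le2\|A\|/t+t\|[b,[b,A]]\|/2$ for all $t>0$. Minimize over $t$. ∎

### 3.2 Framelet Systems

Fix cutoffs $\omega_1>\dots>\omega_J$ in $(0,2)$ and a relative transition width $\gamma\in(0,1)$. With $\omega_0=+\infty$ and $\omega_{J+1}=-\infty$, the *bands* are
$$\Omega_j=\big((1-\gamma)\omega_{j+1},\,(1+\gamma)\omega_j\big),\qquad j=0,\dots,J.$$
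A *framelet system* is a matrix $W$ obtained by stacking *channels* $W_j:l_2(V)\to l_2(\Lambda_j)$. Its rows are the framelets. It is *tight* if $W^*W=I$. Put
$$\operatorname{exc}(W)=\sum_j|\Lambda_j|-N,\qquad \operatorname{leak}(W)=\sum_j\big\|W_j\,1_{\mathbb R\setminus\Omega_j}(\mathcal L)\big\|_F^2 .$$
The *redundancy* is $1+\operatorname{exc}(W)/N$, and the *stop-band gain* is $\max_j\|W_j1_{\mathbb R\setminus\Omega_j}(\mathcal L)\|$.

Zero leakage means that every framelet is exactly band-limited. A tight system with zero excess is an orthonormal basis. When $J=1$ we write $\omega=\omega_1$, $W_{\rm hi}=W_0$ and $W_{\rm lo}=W_1$.

### 3.3 Two Sampling Tools

For $S\subseteq V$, let $\iota_S:l_2(S)\to l_2(V)$ be the inclusion, and write $K_S=\iota_S^*K\iota_S$.

**Lemma 3.** *Let $K$ be real and positive definite. Draw $S$ with probability $\det K_S/\det(I+K)$, and let $P_S$ be the orthogonal projection onto $K^{1/2}l_2(S)$. Then*
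$$\mathbb E\,\iota_SK_S^{-1}\iota_S^*=(I+K)^{-1},\qquad \mathbb E\,P_S=K(I+K)^{-1}.$$
*The complement $S^c$ has the law associated in the same way with $K^{-1}$.*

*Proof.* Differentiating $\sum_S\det K_S=\det(I+K)$ with respect to $K$ gives the first identity. Multiplying it on both sides by $K^{1/2}$ gives the second. The last claim follows from Jacobi's identity $\det(K^{-1})_{S^c}=\det K_S/\det K$. ∎

**Lemma 4** (Cohen et al., 2016). *Let $X$ be a real matrix, $k\ge1$ and $0<\eta<1/2$. There is a real diagonal matrix $\Theta$ with $O(k/\eta^2)$ nonzero entries such that*
$$\|X^*\Theta^2X-X^*X\|\le\eta\big(\|X\|^2+\|X\|_F^2/k\big).$$

## 4 Optimal Redundancy of Tight Framelets on $\mathcal G$

In this section, we state the main results.

**Theorem 5.** *Let $\omega\in(0,2)$ and $\gamma,\delta\in(0,1)$. There is $C=C(\omega,\gamma,\delta)$ such that, for every $R\ge C$, every graph has both of the following:*

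*(i) an $(R,\delta)$-localized tight two-channel system with zero excess and leakage at most $CN/R$;*

*(ii) an $(R,\delta)$-localized tight two-channel system with zero leakage and excess at most $CN/R$.*

**Theorem 6.** *There are absolute constants $c,\delta_0,\Delta>0$ with the following property. Let $\omega\in(0,2)$, $0<\gamma\le c(2-\omega)$ and $R\ge1$. There are arbitrarily large connected weighted graphs, with at most $\Delta$ neighbours per vertex, on which*
$$\operatorname{exc}(W)+\operatorname{leak}(W)\ge cN/R$$
*for every tight two-channel system $W$ such that $W_{\rm hi}$ is $(R,\delta_0)$-localized.*

All weighted degrees in these graphs equal $1$, so the two choices of $\mathcal L$ coincide. One may also require exact compact support and put the tolerance elsewhere.

**Corollary 7.** *Let $0<\delta\le1/4$. Consider two-channel systems of propagation $R$, with frame bounds $(1\pm\delta)^2$ and stop-band gain at most $\delta$. For $R\ge C$, every graph has such a system with excess at most $CN/R$. On the graphs of Theorem 6, every such system has excess at least $cN/R$.*

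The last result concerns dyadic bands for $\sqrt{\mathcal L}$. The natural length scale of the $j$th band is $2^j$.

**Theorem 8.** *Let $\omega_j=4^{-j}$, $0<\gamma\le1/4$ and $0<\delta<1$. There is $C=C(\gamma,\delta)$ such that, for every graph, every $J$ and every $R\ge C$, some tight system satisfies*
$$\operatorname{leak}(W)=0,\qquad\operatorname{exc}(W)\le CN\frac{\log^2R}{R},$$
*and each $W_j$ is $\big((j+1)^32^jR,\delta\big)$-localized.*

Merging the channels $1,\dots,J$ gives a two-channel system. For small $\gamma$ and $\delta$, Theorem 6 therefore shows that this excess is optimal up to the factor $\log^2R$, uniformly in $J$.

## 5 Construction of Two-Channel Tight Framelets on $\mathcal G$

In this section, we prove Theorem 5. Constants may depend on $\omega,\gamma,\delta$, but not on the graph or on $R$.

### 5.1 Localization of the Polar Factor

We need an estimate in the spirit of Combes and Thomas (1973) that yields approximation in operator norm with no assumption on volume growth.

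**Lemma 9.** *Let $M=\sum_{n\ge0}M_n$ be an invertible matrix on $l_2(V)$. Suppose that each $M_n$ is real with propagation $n$, and that $\sum_n(1+n^2)\|M_n\|\le a$. Let $U=M(M^*M)^{-1/2}$. For every integer $r\ge1$ there is a real matrix $U_r$ of propagation $r$ with*
$$\|M^*(U-U_r)\|\le C_a/r.$$

*Proof.* Put $H=\begin{pmatrix}0&M\\M^*&0\end{pmatrix}$, and define $H_n$ from $M_n$ in the same way. The upper right block of $\operatorname{sign}H$ is $U$. It suffices to find a real $\Sigma$ of propagation $r$ with $\|H(\operatorname{sign}H-\Sigma)\|\le C_a/r$, and to take its upper right block.

For $|z|\le1$, define
$$H(z)=H-\sum_{n\ge1}\Big((1-z^n)^2H_n+2i\|H_n\|(1-z^n)I\Big).$$
Then $H(1)=H$, and the coefficient of $z^k$ has propagation $k$. Since $|1-\zeta|^2-2\operatorname{Re}(1-\zeta)=|\zeta|^2-1$,
$$\frac{H(z)-H(z)^*}{2i}\preceq\sum_{n\ge1}\|H_n\|\big(|z|^{2n}-1\big)I\preceq0 .$$
For $s>0$, the resolvent $G_s(z)=(H(z)-is)^{-1}$ is therefore holomorphic in the disc, continuous on its closure, and of norm at most $1/s$. Its constant term is block diagonal over the vertices. By the recursion for the inverse of a power series, its $k$th Taylor coefficient has propagation $k$.

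Let $\mathsf j_r$ be a Jackson kernel: an even nonnegative trigonometric polynomial of degree at most $r$, with integral $1$ and $\int_{-\pi}^\pi\theta^2\mathsf j_r\,d\theta\le Cr^{-2}$. Then
$$G_{s,r}=\int_{-\pi}^{\pi}G_s(e^{i\theta})\,\mathsf j_r(\theta)\,d\theta$$
has propagation $r$. Write $G_s=G_s(1)$ and $X_\theta=H(e^{i\theta})-H$. We have
$$\|X_\theta\|\le4a|\theta|,\qquad\|X_\theta+X_{-\theta}\|\le4a\theta^2,$$
$$G_s(e^{i\theta})-G_s=-G_sX_\theta G_s+G_sX_\theta G_sX_\theta G_s(e^{i\theta}).$$
Since $\mathsf j_r$ is even and $\|HG_s\|\le\min(1,a/s)$, it follows that
$$\|H(G_{s,r}-G_s)\|\le C_ar^{-2}\min(1,a/s)\,(s^{-1}+s^{-2}).\tag{1}$$

Taking real parts entrywise, $\operatorname{Re}G_s=H(H^2+s^2)^{-1}$ and $\operatorname{sign}H=\frac2\pi\int_0^\infty\operatorname{Re}G_s\,ds$. Set
$$\Sigma=\frac2\pi\int_{1/r}^\infty\operatorname{Re}G_{s,r}\,ds.$$
The range $s<1/r$ contributes at most $1/r$ to $\|H(\operatorname{sign}H-\Sigma)\|$. By (1), the remaining range contributes at most $C_a/r$. ∎

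### 5.2 Critically Sampled Orthonormal Framelets

Let $Y=(\omega I-\mathcal L)/2$ and $0<\varepsilon\le1$. The low-pass and high-pass filters are
$$h_\pm=\sqrt{Y^{10}+\varepsilon I}\pm Y^5 .$$
They satisfy $h_+h_-=\varepsilon I$ and $\frac{\varepsilon}{3}I\preceq h_\pm\preceq3I$. Draw $S$ as in Lemma 3 with $K=h_+^2/\varepsilon$, and put
$$M=h_+1_S+h_-1_{S^c},\qquad U=M(M^*M)^{-1/2}.$$
Since $1_Sh_+h_-1_{S^c}=0$,
$$M^*M=\varepsilon\big(K_S\oplus(K^{-1})_{S^c}\big).\tag{2}$$
Hence $\|M^{-1}\|\le3/\varepsilon$, the matrix $U$ is orthogonal, and $U1_SU^*=P_S$.

Let $E_{\rm lo}$ and $E_{\rm hi}$ be the spectral projections of $\mathcal L$ for $\lambda\le(1-\gamma/2)\omega$ and $\lambda\ge(1+\gamma/2)\omega$.

**Proposition 10.** *The set $S$ can be chosen so that*
$$\|(I-P_S)E_{\rm lo}\|_F^2+\|P_SE_{\rm hi}\|_F^2\le C\varepsilon N\tag{3}$$
*and, for each integer $r\ge1$, some real $U_r$ of propagation $r$ satisfies*
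$$\|U-U_r\|\le\frac C{\varepsilon r},\qquad\|U-U_r\|_F\le\frac C{\varepsilon r}\sqrt{\varepsilon N}.\tag{4}$$

*Proof.* On the range of $E_{\rm lo}$ we have $K^{-1}=\varepsilon h_+^{-2}\preceq C\varepsilon I$. On the range of $E_{\rm hi}$ we have $K=\varepsilon h_-^{-2}\preceq C\varepsilon I$. By Lemma 3, (3) holds in expectation. By Lemma 3 and (2),
$$\mathbb E\|M^{-1}\|_F^2=\varepsilon^{-1}\operatorname{tr}\big((I+K)^{-1}+(I+K^{-1})^{-1}\big)=N/\varepsilon .$$
Markov's inequality gives an $S$ satisfying both (3) and $\|M^{-1}\|_F^2\le3N/\varepsilon$.

The function $(y,b)\mapsto\sqrt{y^{10}+b^{10}}$ is smooth away from the origin and homogeneous of degree $5$. Its first four $y$-derivatives are therefore continuous and bounded on $[-1,1]^2$. So the Chebyshev coefficients of $\sqrt{y^{10}+\varepsilon}\pm y^5$ are $O((n+1)^{-4})$, uniformly in $\varepsilon$. Lemma 9 now applies to $M$ with an absolute constant $a$. Multiplying by $(M^*)^{-1}$ gives (4). ∎

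*Proof of Theorem 5(i).* Take $W=U^*$, with the rows in $S$ as its low-pass channel. Choose $r=\lfloor R\rfloor$ and $\varepsilon=C/(\delta r)$, with $C$ from (4). The claim follows from (3) and (4). ∎

### 5.3 Removing the Leakage

The next lemma turns an approximate factorization of a channel into an exact one. The number of additional rows is controlled by a squared Frobenius error.

**Lemma 11.** *For each $\delta>0$ there are $\eta,C_\delta>0$ with the following property. Let $F$ be real and $(r,\eta)$-localized, with $0\preceq F\preceq I$. Let $\Phi:l_2(V)\to l_2(\Lambda)$ and $B:l_2(V)\to l_2(V)$ be real, with propagation $r$ and norm at most $2$. Suppose that $\|Bf\|\ge\|f\|/4$ on the range of $F$.*

*Then $F=W^*W$ for a $(C_\delta r,\delta)$-localized matrix $W$ with at most*
$$|\Lambda|+C\|B-\Phi^*\Phi\|_F^2$$
*rows, where $C$ is absolute.*

*Proof.* Put $X=B-\Phi^*\Phi$, so that $\|X\|\le6$. For $f$ in the range of $F$ we have $\|f\|/4\le\|Xf\|+2\|\Phi f\|$, and hence
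$$\|Xf\|^2+\|\Phi f\|^2\ge\|f\|^2/80.$$
There is a diagonal $\Theta$ with at most $C\|X\|_F^2$ nonzero entries and $\|X^*\Theta^2X-X^*X\|\le1/160$. Indeed, take $\Theta=0$ if $\|X\|_F^2\le1/160$, and otherwise use Lemma 4 with $k=\lceil\|X\|_F^2\rceil$.

Let $\Psi$ consist of the rows of $\Phi$ and the nonzero rows of $\Theta X$. It has propagation $2r$ and norm at most $7$. The matrix $A=\Psi F^{1/2}$ satisfies $A^*A\succeq F/160$, so $\ker A=\ker F$. Take the polar decomposition $A=O|A|$ and set $W=OF^{1/2}$. Then $W^*W=F$.

For $t>0$, put $W_t=A(A^*A+t^2)^{-1/2}F^{1/2}$ and $q(x)=1-x/\sqrt{x^2+t^2}$. Then $W-W_t=Oq(|A|)F^{1/2}$. Since $xq(x)\le t$ for $x\ge0$,
$$\|W-W_t\|^2\le\|q(|A|)Fq(|A|)\|\le160\,\big\||A|\,q(|A|)\big\|^2\le160t^2 .$$
Take $t=\delta/26$. By Lemma 1, applied to $F^{1/2}$ and then to $(A^*A+t^2)^{-1/2}$, the matrix $W_t$ is $(C_\delta r,\delta/2)$-localized when $\eta$ is small. ∎

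*Proof of Theorem 5(ii).* Write $P=P_S$. Fix a smooth function $m$ with values in $[0,1]$, equal to $1$ for $|\lambda-\omega|\le\gamma\omega/2$ and to $0$ for $|\lambda-\omega|\ge\gamma\omega$. The function $l=(1-m^2)1_{(-\infty,\omega)}$ is also smooth. Let $\chi$ equal $0$ on $[0,1/3]$, equal $1$ on $[2/3,1]$, and be linear in between. Define
$$B=l(\mathcal L)+m(\mathcal L)Pm(\mathcal L),\qquad F_{\rm lo}=\chi(B),\qquad F_{\rm hi}=I-F_{\rm lo}.$$
Then $0\preceq B\preceq I$. Moreover, $B$ fixes every eigenvector of $\mathcal L$ with $\lambda\le(1-\gamma)\omega$, and annihilates every eigenvector with $\lambda\ge(1+\gamma)\omega$. Any factorizations $F_{\rm lo}=W_{\rm lo}^*W_{\rm lo}$ and $F_{\rm hi}=W_{\rm hi}^*W_{\rm hi}$ therefore give a tight system with zero leakage.

Put $E_0=I-E_{\rm lo}-E_{\rm hi}$ and $P^\circ=E_{\rm lo}+E_0PE_0$. Splitting into blocks shows that $\|P-P^\circ\|_F^2$ is at most twice the left side of (3). Also $B-P^\circ=m(\mathcal L)(P-P^\circ)m(\mathcal L)$. Hence
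$$\|B-P\|_F^2\le C\varepsilon N.\tag{5}$$

Let $r=\lceil b/\varepsilon\rceil$, where $b\ge1$ is a large constant. By Jackson's theorem, there are real polynomials $l_r,m_r$ of degree at most $r$ within $C/r$ of $l,m$ on $[0,2]$. Set
$$\Phi_{\rm lo}=\iota_S^*U_r^*,\qquad\Phi_{\rm hi}=\iota_{S^c}^*U_r^*,\qquad B'=l_r(\mathcal L)+m_r(\mathcal L)\Phi_{\rm lo}^*\Phi_{\rm lo}m_r(\mathcal L).$$
These matrices have propagation $4r$. By (4) and (5), $\|B-B'\|\le C/b$ and
$$\|B'-\Phi_{\rm lo}^*\Phi_{\rm lo}\|_F^2+\|(I-B')-\Phi_{\rm hi}^*\Phi_{\rm hi}\|_F^2\le C\varepsilon N.$$

We have $\|Bf\|\ge\|f\|/3$ on the range of $F_{\rm lo}$, and $\|(I-B)f\|\ge\|f\|/3$ on the range of $F_{\rm hi}$. For large $b$, the same bounds hold for $B'$ with $1/4$ in place of $1/3$. For large $b$, Lemma 1 also shows that $F_{\rm lo}$ and $F_{\rm hi}$ are $(Cr,\eta)$-localized, with $\eta$ from Lemma 11.

Apply Lemma 11 to $(F_{\rm lo},\Phi_{\rm lo},B')$ and $(F_{\rm hi},\Phi_{\rm hi},I-B')$, with tolerance $\delta/2$. The resulting system has at most $N+C\varepsilon N$ rows and is $(C'/\varepsilon,\delta)$-localized. Take $\varepsilon=C'/R$. ∎

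## 6 Construction of Multi-Level Tight Framelets on $\mathcal G$

In this section, we prove Theorem 8 by sampling each band separately. The bands must then have sharp edges, which calls for a different filter.

### 6.1 Sampling a Single Band

**Lemma 12.** *Let $Y$ be real symmetric with $\|Y\|\le1$ and propagation $d\ge1$, and let $0<\varepsilon\le1/100$. Put*
$$E_Y=1_{(0,\infty)}(Y),\qquad\mathsf n=\operatorname{tr}\big(\varepsilon(\varepsilon I+|Y|)^{-1}\big).$$
*There are a set $S\subseteq V$ and real matrices $\Phi:l_2(V)\to l_2(S)$ and $B$, of norm at most $2$ and propagation $Cd\varepsilon^{-1}\log(1/\varepsilon)$, such that*
$$|S|\le\operatorname{tr}E_Y+2\mathsf n,\qquad\|B-\Phi^*\Phi\|_F^2\le C\mathsf n,$$
*and $\|Bf\|\ge\|f\|/4$ on the range of $1_{[-\varepsilon,1]}(Y)$. The constant $C$ is absolute.*

*Proof.* The function $\mu(z)=2z/(1-z^2)$ maps the unit disc onto $\mathbb C\setminus\{it:t\in\mathbb R,\ |t|\ge1\}$. On this domain $|\operatorname{Im}\operatorname{arsinh}|<\pi/2$. For $y\in[-1,1]$, the function
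$$k(z,y)=\exp\operatorname{arsinh}(\mu(z)y)$$
is thus holomorphic in the disc, has positive real part, and equals $1$ at $z=0$. The Herglotz representation gives
$$\operatorname{Re}k\ge(1-|z|)/2,\qquad|k|\le2/(1-|z|).\tag{6}$$
Its $n$th Taylor coefficient in $z$ is a real polynomial in $y$ of degree at most $n$.

Put $K(z)=k(z,Y)$, $B(z)=K(z)(I+K(z))^{-1}$ and $z_0=1-\varepsilon$. Then $1/(2\varepsilon)\le\mu(z_0)\le1/\varepsilon$. Draw $S$ with kernel $K(z_0)$. Lemma 3 and the identity $k(z_0,-y)=1/k(z_0,y)$ give
$$\mathbb E\|P_S-E_Y\|_F^2=\operatorname{tr}|B(z_0)-E_Y|=\operatorname{tr}\big(I+k(z_0,|Y|)\big)^{-1}\le2\mathsf n .$$
Fix $S$ with $\|P_S-E_Y\|_F^2\le2\mathsf n$. Then
$$|S|-\operatorname{tr}E_Y\le\operatorname{tr}P_S(I-E_Y)\le2\mathsf n,\qquad\|B(z_0)-P_S\|_F^2\le8\mathsf n.$$

Next define
$$U(z)=K(z)^{1/2}\iota_SK(z)_S^{-1/2},\qquad K(z)_S^{-1/2}=\frac2\pi\int_0^\infty(K(z)_S+s^2)^{-1}ds.$$
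The lower bound in (6) passes to the Hermitian part of the compression $K(z)_S$. So $U$ is holomorphic in the disc and $\|U(z)\|\le2/(1-|z|)$. Also $\|B(z)\|\le1$ and $U(z_0)U(z_0)^*=P_S$.

Expanding in powers of $K(z)-I$ near $z=0$ shows that the $n$th Taylor coefficients of $U(z)$ and $B(z)$ have propagation $nd$. By Cauchy's estimate, their norms are at most $2e(n+1)$. Truncating both series at order $C\varepsilon^{-1}\log(1/\varepsilon)$ therefore changes their values at $z_0$ by at most $\varepsilon$. Call the truncated values $\Phi^*$ and $B$.

The Frobenius errors of truncation are at most $\varepsilon\sqrt N$, and $\mathsf n\ge\varepsilon N/2$. This proves the Frobenius bound. Finally, $y\ge-\varepsilon$ implies $k(z_0,y)\ge\sqrt2-1$. On the stated range, $\|Bf\|\ge(1-2^{-1/2}-\varepsilon)\|f\|\ge\|f\|/4$. ∎

### 6.2 Dyadic Bands

*Proof of Theorem 8.* Let $\varepsilon\le\min(\gamma/2,1/100)$ and $\varepsilon_j=\varepsilon(j+1)^{-2}$. For $1\le j\le J$, choose $\xi_j$ with $|\xi_j-\omega_j|\le\gamma\omega_j/2$, and put $t_j(\lambda)=\min(1,|\lambda-\xi_j|/\omega_j)$. Averaging over $\xi_j$ shows that we can arrange
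$$\sum_{\ell=1}^N\frac{\varepsilon_j}{\varepsilon_j+t_j(\lambda_\ell)}\le CN\varepsilon_j\log(1/\varepsilon_j).\tag{7}$$
With $t_0=t_{J+1}=1$, this also holds for $j=0$ and $j=J+1$.

Let $T_n$ be the Chebyshev polynomial of degree $n=\lceil a2^j\rceil$, and consider
$$p_j(\lambda)=\frac{\lambda}{\lambda+\omega_j}+e_j(\lambda),\qquad e_j(\lambda)=\frac{\omega_j}{\lambda+\omega_j}\,\frac{T_n(1-\lambda)}{T_n(1+\omega_j)}.$$
The poles cancel, so $p_j$ is a polynomial of degree less than $n$. We have $T_n(1+\omega_j)\ge\frac12e^{a/2}$, and $|T_n'|\le n^2$ on $[-1,1]$. For a large absolute constant $a$, both $|e_j|$ and $\omega_j|e_j'|$ are then at most $1/100$ on $[0,2]$.

Consequently $|p_j'|\le2/\omega_j$ on $[0,2]$, $p_j'\ge1/(20\omega_j)$ on $[0,3\omega_j]$, and $p_j-p_j(\xi_j)\ge1/5$ on $[3\omega_j,2]$. So $y_j=(p_j-p_j(\xi_j))/2$ has the sign of $\lambda-\xi_j$, and $t_j/40\le|y_j|\le t_j$.

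Set $y_0=-1$, $y_{J+1}=1$ and $q_j=-y_jy_{j+1}$. The sets $\{q_j>0\}$ are the disjoint intervals into which the points $\xi_j$ cut $[0,2]$. Since $\max(t_j,t_{j+1})\ge1/4$,
$$c\min(t_j,t_{j+1})\le|q_j|\le\min(t_j,t_{j+1}).\tag{8}$$

Let $\sigma_j$ rise linearly from $0$ to $1$ on $[\xi_j-\varepsilon_j\omega_j,\xi_j+\varepsilon_j\omega_j]$ and be constant on either side. Put $\sigma_0=0$ and $\sigma_{J+1}=1$. The functions $f_j=\sigma_{j+1}-\sigma_j$ are nonnegative, sum to $1$, and vanish outside $\Omega_j$. By (8), $q_j\ge-\varepsilon_j$ wherever $f_j\ne0$.

The function $\theta\mapsto f_j(1-\cos\theta)$ has Lipschitz constant at most $C2^j/\varepsilon_j$. By Jackson's theorem, $f_j(\mathcal L)$ is $(C2^j/(\varepsilon_j\eta),\eta)$-localized for every $\eta\in(0,1)$.

Apply Lemma 12 to $q_j(\mathcal L)$ and $\varepsilon_j$, and then Lemma 11 to $F=f_j(\mathcal L)$. We obtain a $(C2^j\varepsilon_j^{-1}\log(1/\varepsilon_j),\delta)$-localized $W_j$ with $W_j^*W_j=f_j(\mathcal L)$. The system is tight and has zero leakage. By (7) and (8),
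$$\operatorname{exc}(W)\le CN\sum_j\varepsilon_j\log(1/\varepsilon_j)\le CN\varepsilon\log(1/\varepsilon).$$
Taking $\varepsilon=C'(\log R)/R$ with $C'$ large gives the stated radii and excess. ∎

## 7 Graphs on Which Redundancy Is Necessary

In this section, we prove Theorem 6 and Corollary 7. Fix a closed oriented hyperbolic four-manifold $\mathcal M_0$ (see Davis, 1985). Its fundamental group is residually finite by Malcev's theorem. So $\mathcal M_0$ has connected finite covers $\mathcal M$ of arbitrarily large injectivity radius.

All constants below are independent of the cover. In Sections 7.1 and 7.2, indices have centres in $\mathcal M$, and propagation is measured in $\mathcal M$ unless stated otherwise.

### 7.1 A Laplacian with Nonzero Local Index

Let $T$ be less than the injectivity radius and let $o\in\mathcal M$. Identify $T_o\mathcal M$ isometrically with $\mathbb R^4$. For $0<d(o,x)<T$, let $h(x)\in S^3$ be the direction of $x$ seen from $o$.

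Fix a smooth nonincreasing function $\phi$, equal to $\pi$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Fix anticommuting Hermitian $4\times4$ involutions $e_1,\dots,e_5$. For $0\le t\le1$, write $\phi_x=\phi(d(o,x)/T)$ and put
$$b^t(x)=\big(\sin(t\phi_x)\,h(x),\ \cos(t\phi_x)\big)\in S^4,\qquad\beta_t(x)=\sum_{j=1}^5b^t_j(x)e_j.$$
Each $\beta_t(x)$ is a Hermitian involution of trace zero, and $\beta_0=e_5$. Operators are tensored with the identity of $\mathbb C^4$ when combined with $\beta_t$.

The map $b^1$ is smooth on all of $\mathcal M$, is $C/T$-Lipschitz, and has degree $\pm1$. The eigenbundles $\mathcal E_\pm$ of $\beta_1$ are pull-backs of the half-spin bundles of $S^4$. They have rank $2$, and
$$\int_{\mathcal M}\operatorname{ch}_2(\mathcal E_+)=-\int_{\mathcal M}\operatorname{ch}_2(\mathcal E_-)=\pm1.$$

We use two standard facts.

- **Twisted signature formula** (Atiyah–Singer; see Lawson and Michelsohn, 1989, §III.13). On a closed oriented four-manifold, the signature operator twisted by a Hermitian bundle $\mathcal E$ has index $\operatorname{rank}(\mathcal E)\operatorname{sign}(\mathcal M)+4\int\operatorname{ch}_2(\mathcal E)$.
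- **Index of a pair of projections** (Avron et al., 1994). Let $p,q$ be orthogonal projections with $p-q$ compact. The Fredholm index of $q:\operatorname{ran}p\to\operatorname{ran}q$ is additive over direct sums and constant along norm-continuous families of such pairs. It vanishes if $\|p-q\|<1$, and equals $\operatorname{tr}(p-q)$ in finite dimension.

For bounded invertible self-adjoint operators $A,B$ with compact difference, let $\operatorname{ind}(A,B)$ be this index for their positive spectral projections. We write $\{A,B\}=AB+BA$.

**Proposition 13.** *There are absolute constants $c_0,r_0,\Delta_0,T_0$ such that every cover $\mathcal M$ carries an index set $\mathcal X$ with $|\mathcal X|=c_0\operatorname{vol}\mathcal M$, and a real symmetric matrix $H$ on $l_2(\mathcal X)$, with these properties.*

*(i) $H$ has propagation $r_0$, at most $\Delta_0$ nonzero entries per row, and a connected nonzero pattern.*

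*(ii) Its eigenvalues have modulus in $[1/2,3/2]$.*

*(iii) If $T\ge T_0$ is less than the injectivity radius, then $P_-=1_{(-\infty,0)}(H)$ satisfies $\operatorname{sig}(P_-\beta_1P_-)=\pm8$ for every $o$.*

*Proof.* Let $D=d+d^*$ act on real differential forms, and let $\tau$ be the signature involution. In dimension four, $\tau$ is $\pm*$ in each degree, so it is real. It anticommutes with $D$. Hence
$$F=\big(\tau(D^2-1)+2D\big)(D^2+1)^{-1}=\tau+Z,\qquad Z=2(D-\tau)^{-1},$$
is a real self-adjoint involution. By the Weitzenböck formula, $Z$ maps $L^2$ to the Sobolev space $H^1$ with norm at most $C$.

*Discretization.* Fix a small $\eta>0$. Approximate $2x/(x^2+1)$ and $2/(x^2+1)$ uniformly by real functions of the same parity with smooth compactly supported Fourier transforms. Since $e^{itD}$ propagates at unit speed, this gives a real self-adjoint $Z'$ of propagation $C_\eta$ with $\|Z-Z'\|\le\eta$.

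Fix a smooth triangulation of $\mathcal M_0$. By Rellich's theorem, each four-simplex $\sigma$ has a nonzero finite-dimensional $\tau$-invariant space of real forms whose $L^2(\sigma)$-distance from every $u$ is at most $\eta\|u\|_{H^1(\sigma)}$. Choose orthonormal bases of these spaces and lift them to $\mathcal M$. The lifted vectors form $\mathcal X$, each centred at the barycentre of its simplex.

The projection $\Pi$ onto their span commutes with $\tau$, and $\|(I-\Pi)Z\|\le C\eta$. Let $H$ be the matrix of $\Pi(\tau+Z')\Pi$, perturbed symmetrically by at most $\eta$ in norm so that all entries between equal or adjacent simplices are nonzero. This gives (i).

Extended by $\tau$ on $\ker\Pi$, the matrix $H$ is within $C\eta$ of $F$. Fix $\eta$ so small that (ii) holds and that $\Sigma=\operatorname{sign}H\oplus\tau|_{\ker\Pi}$ satisfies $\|\Sigma-F\|\le1/10$.

*The index.* Write $\beta=\beta_1$ for the smooth function. Let $\bar\beta$ take on each simplex the value of $\beta$ at the barycentre. Then $\bar\beta$ commutes with $\Pi$ and $\tau$, and on $\operatorname{ran}\Pi$ it is the matrix $\beta_1$ in (iii).

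The operator $D'=\frac12(D+\beta D\beta)$ is the direct sum of $D$ twisted by $\mathcal E_+$ and by $\mathcal E_-$. It differs from $D$ by $\frac12\beta[D,\beta]$, which has norm at most $C/T$. So $F'=\tau+2(D'-\tau)^{-1}$ is an involution that commutes with $\beta$ and is within $C/T$ of $F$. For $T\ge T_0$,
$$\|\Sigma-F'\|\le1/8,\qquad\|\bar\beta-\beta\|\le1/8.\tag{9}$$
Linear interpolation between the two pairs below preserves invertibility and compactness of the difference. Therefore
$$\operatorname{ind}\big(\tfrac12\{\Sigma,\bar\beta\},\,\tau\bar\beta\big)=\operatorname{ind}(F'\beta,\,\tau\beta).\tag{10}$$

On $(\ker D')^\perp$ we have $\|F'-\tau\|<2$, so this subspace contributes nothing to the right side. On $\ker D'$ we have $F'=-\tau$. The right side is therefore $-\operatorname{tr}(\tau\beta|_{\ker D'})$. Up to sign, this is the difference of the two twisted signature indices, which is $\pm8$.

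On the left side of (10), the two operators agree on $\ker\Pi$. On $\operatorname{ran}\Pi$, the second has signature zero, and the first equals $P_+\bar\beta P_+-P_-\bar\beta P_-$, where $P_+=I-P_-$. By (9), $\|[\Sigma,\bar\beta]\|\le1/2$. So $P_+\bar\beta P_++P_-\bar\beta P_-$ is within $1/4$ of $\bar\beta$ and has signature zero. The left side of (10) thus equals $-\operatorname{sig}(P_-\bar\beta P_-)$. ∎

We now turn $H$ into a graph with nonnegative weights. Let $a\ge1$ be an absolute bound for $\sum_y|H_{xy}|$, and put
$$\alpha=\frac{\omega(2-\omega)}{8a},\qquad d_x=\alpha\sum_y|H_{xy}|,\qquad V=\mathcal X\times\{\pm1\}.$$
Both vertices $(x,\pm1)$ are centred where $x$ is. Assign weights as follows.

- Whenever $H_{xy}\ne0$, join $(x,s)$ to $(y,s\operatorname{sign}H_{xy})$ with weight $\alpha|H_{xy}|$.
- Add weight $(\omega-d_x)/2$ between $(x,1)$ and $(x,-1)$.
- Add weight $(2-\omega-d_x)/2$ to the loop at each $(x,s)$.

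The graph is connected, each vertex has at most $\Delta_0+2$ neighbours, and all weighted degrees equal $1$.

On functions even in $s$, the Laplacian has norm at most $2\max d_x\le\omega/2$. On functions odd in $s$, it equals $\omega I-\alpha H$. Hence $\mathcal L$ has no eigenvalue in $((1-\gamma)\omega,(1+\gamma)\omega)$ when $\gamma\le(2-\omega)/(16a)$. Its high-frequency projection
$$P=1_{(\omega,\infty)}(\mathcal L)$$
equals $P_-$ on odd functions and $0$ on even functions.

### 7.2 Counting the Additional Framelets

Let $\theta_o(x,y)$ be the angle at $o$ between the geodesics to $x$ and to $y$. Negative curvature enters through the next estimate.

**Lemma 14.** *In hyperbolic four-space, $\int\theta_o(x,y)^4\,do\le C(1+d(x,y))$.*

*Proof.* Let $\rho$ be the distance from $o$ to the segment $[x,y]$. Parametrize the segment by signed arc length $u$ from its nearest point, and let $d_u$ be the distance to $o$. The hyperbolic law of cosines gives $\cosh d_u\ge\cosh\rho\cosh u$, hence $\sinh d_u\ge\sinh\rho\cosh u$. Therefore
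$$\theta_o(x,y)\le\int\frac{du}{\sinh d_u}\le\frac\pi{\sinh\rho}.$$
Since also $\theta_o\le\pi$, we get $\theta_o\le Ce^{-\rho}$. The set $\{\rho\le n+1\}$ has volume at most $C(1+d(x,y))e^{3n}$, and $\sum_ne^{3n}e^{-4n}$ converges. ∎

**Proposition 15.** *There are absolute constants $c,\delta_0,C_0>0$ with the following property. Let $R\ge1$, and let the injectivity radius of $\mathcal M$ exceed $C_0R$. Let $W_{\rm hi}:l_2(V)\to l_2(\Lambda)$ have norm at most $2$ and be $(R,\delta_0)$-localized in the graph distance. If $W_{\rm hi}P$ has exactly $n$ singular values that are at least $1/2$, then*
$$\nu:=\operatorname{rank}P+|\Lambda|-2n\ge cN/R.$$

*Proof.* Let $\kappa\ge4$ be a large absolute constant. The constants $C$ and $O(\cdot)$ in this proof do not depend on $\kappa$. Put $A=W_{\rm hi}P$, and on $l_2(V)\oplus l_2(\Lambda)$ define
$$\Gamma=\begin{pmatrix}P&0\\0&-I\end{pmatrix},\qquad\mathcal D=\kappa\begin{pmatrix}I-P&A^*\\A&0\end{pmatrix},\qquad\Xi=I-\Gamma^2,$$
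$$G_1=(\mathcal D-i)^{-1},\qquad G_2=\Gamma G_1.$$
Then $\{\Gamma,\mathcal D\}=0$ and $\mathcal D^2\succeq\kappa^2\Xi$. The spectral projection $Q$ of $\mathcal D$ for $(-\kappa/2,\kappa/2)$ has rank $\nu$. For $k=1,2$,
$$\|G_k\|\le1,\qquad\|G_k-G_kQ\|\le2/\kappa,\qquad\|G_kQ\|_F^2\le\nu.\tag{11}$$

Edges have length at most $r_0$ in $\mathcal M$, and $P_-$ is a fixed continuous function of $H$. By Lemma 1, if $\delta_0$ is small in terms of $\kappa$, then $\Gamma,\mathcal D,G_1,G_2$ are all $(r,1/\kappa)$-localized, with $r=C_\kappa R\ge\max(1,T_0)$. Put $T=\kappa^2r$ and $C_0=\kappa^2C_\kappa$. Fix a point $o$ that is not a centre, and let $\mathcal J_t=\frac12\{\Gamma,\beta_t\}$.

*Step 1: the matrix $\mathcal J_t+\mathcal D$ is singular for some $t$.* First let $t\in\{0,1\}$. Lemma 2(i) and $\|\mathcal D\|\le2\kappa$ show that the commutators of $\beta_t$ with $\Gamma$, $\Xi$ and $\mathcal D$ are $O(1/\kappa)$.

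For $s\in[0,1]$, the matrix $\mathcal D_s=(1-s)\Xi+s\mathcal D$ anticommutes with $\Gamma$, and $\mathcal D_s^2\succeq\Xi$. Hence
$$(\mathcal J_t+\mathcal D_s)^2=\mathcal J_t^2+\tfrac12\big[\Gamma,[\beta_t,\mathcal D_s]\big]+\mathcal D_s^2\succeq\Gamma^2+\Xi-\frac C\kappa I\succeq\tfrac12I.$$
So $\mathcal J_t+\mathcal D$ has the same signature as $\mathcal J_t+\Xi$. The latter is within $O(1/\kappa)$ of $(P\beta_tP+I-P)\oplus(-\beta_t)$. It follows that
$$\operatorname{sig}(\mathcal J_t+\mathcal D)=\operatorname{sig}(P\beta_tP)+4(N-\operatorname{rank}P).$$
The first term on the right is $0$ at $t=0$, and $\pm8$ at $t=1$ by Proposition 13. By continuity, there are $t\in(0,1)$ and a unit vector $v$ with $\mathcal Dv=-\mathcal J_tv$.

*Step 2: for this $t$, one of $G_1,G_2$ has a large commutator with $\beta=\beta_t$.* Let $\zeta=\max_k\|[\beta,G_k]\|$. Since $\|\mathcal Dv\|\le1$, we have $\|\Gamma v\|^2\ge1-\kappa^{-2}$. We can also write $v=G_1u$ with $\|u\|^2\le2$. The identity
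$$[\Gamma,\beta]G_1=\Gamma[\beta,G_1]-[\beta,G_2]$$
gives $\|\mathcal J_tv-\beta\Gamma v\|\le\sqrt2\,\zeta$. Therefore
$$\operatorname{Re}\langle\beta\Gamma v,\mathcal Dv\rangle\le-(1-\kappa^{-2})+\sqrt2\,\zeta.\tag{12}$$

On the other hand, $G_3=\mathcal DG_1=I+iG_1$ is a contraction, and
$$2\operatorname{Re}\langle\beta\Gamma v,\mathcal Dv\rangle=\big\langle(G_3^*\beta G_2+G_2^*\beta G_3)u,u\big\rangle.$$
Moving $\beta$ to the left in both products changes this matrix by at most $2\zeta$ in norm, and turns it into $\beta G_1^*\{\mathcal D,\Gamma\}G_1=0$. So the left side of (12) has modulus at most $2\zeta$. We conclude that $\zeta\ge1/4$. Hence some coordinate $b$ of $b^t$ and some $G\in\{G_1,G_2\}$ satisfy
$$\|[b,G]\|\ge1/20.\tag{13}$$

*Step 3: this commutator comes from entries of $GQ$ near $o$.* Let $\mathcal B$ be the ball of radius $\kappa r$ about $o$. Let $G'$ have propagation $r$, with $\|G-G'\|\le1/\kappa$.

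At distance at least $(\kappa-1)r$ from $o$, the gradient of $b$ has norm at most $C/(\kappa r)$. So $|b(x)-b(y)|\le C/\kappa$ whenever $d(x,y)\le r$ and $x,y$ are not both in $\mathcal B$. By Lemma 2(i),
$$\|[b,\,G'-1_{\mathcal B}G'1_{\mathcal B}]\|\le C/\kappa.$$
For large $\kappa$, this bound together with (11) and (13) shows that $X=1_{\mathcal B}GQ1_{\mathcal B}$ satisfies $\|[b,X]\|\ge1/40$. Lemma 2(ii) then gives $\|[b,[b,X]]\|_F\ge1/6400$.

Since $\kappa r\le T/4$, the function $\phi_x$ is constant on $\mathcal B$. Thus $|b(x)-b(y)|\le\theta_o(x,y)$ there, and
$$\sum_{k=1}^2\ \sum_{x,y\in\mathcal B}\theta_o(x,y)^4\,|(G_kQ)_{xy}|^2\ge6400^{-2}.\tag{14}$$

*Step 4: integration over $o$.* The matrices $G_kQ$ do not depend on $o$. For fixed $x,y$, all points $o$ contributing to (14), and their geodesics to $x$ and $y$, lie within distance $2\kappa r$ of $x$. This ball lifts to hyperbolic space. Integrating (14) over $\mathcal M$ and using Lemma 14 and (11), we obtain
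$$\operatorname{vol}\mathcal M\le C\kappa r\sum_{k=1}^2\|G_kQ\|_F^2\le C\kappa r\,\nu.$$
Since $N=2c_0\operatorname{vol}\mathcal M$ and $r=C_\kappa R$, the claim follows. ∎

### 7.3 Proofs of the Lower Bounds

*Proof of Theorem 6.* Use the graph of Section 7.1 on any cover with injectivity radius greater than $C_0R$. Let $k=\operatorname{rank}P$. The transition band contains no eigenvalue, so $\operatorname{leak}(W)=\ell_1+\ell_2$, where
$$\ell_1=\|W_{\rm lo}P\|_F^2,\qquad\ell_2=\|W_{\rm hi}(I-P)\|_F^2.$$
Tightness gives $PW_{\rm hi}^*W_{\rm hi}P=P-PW_{\rm lo}^*W_{\rm lo}P$. So the number $n$ in Proposition 15 is at least $k-\frac43\ell_1$.

Each row of $W$ has norm at most $1$. Hence $W_{\rm lo}$ has at least $\|W_{\rm lo}(I-P)\|_F^2=N-k-\ell_2$ rows, and $W_{\rm hi}$ has at most $k+\operatorname{exc}(W)+\ell_2$ rows. Thus
$$\nu\le\operatorname{exc}(W)+\tfrac83\operatorname{leak}(W).$$
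Proposition 15 completes the proof, after decreasing $c$. ∎

*Proof of Corollary 7.* For existence, take a matrix of propagation $R$ within $\delta$ of the system in Theorem 5(ii).

For the converse, the hypotheses give $\|W_{\rm hi}f\|\ge(1-2\delta)\|f\|\ge\|f\|/2$ on the range of $P$. In the same way, $W_{\rm lo}$ is injective on the range of $I-P$. So $n=\operatorname{rank}P$ and $\nu\le\operatorname{exc}(W)$. Apply Proposition 15. ∎

## 8 Discussion

A localized tight two-channel system can be decimated to within $O(N/R)$ of critical sampling on every graph, and no better rate holds on all graphs. Particular graphs may do better, as bipartite graphs do at the cutoff $\omega=1$. The lower bound assumes a sufficiently narrow transition band, and we claim nothing about its validity for wide ones.

**Fast transforms.** The approximants of finite propagation in Sections 5 and 6 are sums of products of $\mathcal L$, diagonal matrices and coordinate restrictions. The number of terms and factors depends only on $R,J,\omega,\gamma,\delta$. With these parameters fixed, decomposition and reconstruction to accuracy $O(\delta)$ take $O(N+|E|)$ operations after preprocessing. We have not optimized the dependence on $R$.

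**Exponential decay.** Let $W$ be the compactly supported system of Corollary 7. Its canonical tight frame $W(W^*W)^{-1/2}$ has the same excess and stop-band gain at most $2\delta$. By the binomial series, it is $((2n+1)R,\,C(3\delta)^n)$-localized for every $n$. Exact tightness is thus compatible with exponential decay at the optimal rate of redundancy.

**Open questions.** We do not know whether the factor $\log^2R$ in Theorem 8 can be removed. We also do not know whether exact tightness and exact compact support can be achieved together, with small stop-band gain, at redundancy $1+O(1/R)$.
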